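# Envelopes Can Reduce Material Variation in Generalized Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cook and Zhang (2015) defined the envelope of a parameter through the asymptotic covariance of its estimator. Their methods act on the variation orthogonal to the envelope and leave the material variation, which lies inside it, unchanged. We determine when and how far this can be improved in canonical generalized linear models with unrestricted natural parameter, known envelope dimension and bounded predictors of unknown distribution. For a non-normal response, at almost every nondegenerate point of the model, the material variation can be reduced if and only if the predictors violate the linearity condition. We give a sharp lower bound on the variation that remains. The reduction is at most a factor $1+\rho^2$, where $\rho$ is the largest absolute conditional skewness of the response, and suitable designs approach this factor as the signal weakens. In logistic and Poisson regression with rare events, we construct designs that approach every efficiency gain allowed by a rank restriction, whatever the predictor covariance.

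**Key Words:** Efficiency bounds; Envelopes; Generalized linear models; Linearity condition.

## 1 Introduction

Envelope methods improve an estimator by linking its target to the eigenstructure of a covariance matrix. Cook and Zhang (2015), hereafter CZ, proposed using the estimator's own asymptotic covariance, which may depend on the target. We study the consequences of that dependence in the generalized linear model

$$f(y\mid X)=\exp\{y\vartheta-b(\vartheta)\},\qquad \vartheta=\alpha+\beta^TX. \tag{1.1}$$

The density is relative to a nondegenerate measure and $b$ is finite on $\mathbb R$, as in logistic and Poisson regression. Throughout, the distribution $G$ of $X\in\mathbb R^p$ is unknown, has bounded support and has covariance $\Sigma_X>0$. We observe $n$ independent copies of $(Y,X)$.

Section 1.1 states the question, Section 1.2 gives an example, Section 1.3 reviews earlier work, and Section 1.4 outlines the results.

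### 1.1 Material and immaterial variation

Write $w=b''(\vartheta)$, $m=\mathrm E(wX)/\mathrm E(w)$ and $\tilde X=X-m$. The maximum likelihood estimator $\hat\beta$ has asymptotic covariance

$$V=H^{-1},\qquad H=\mathrm E(w\tilde X\tilde X^T).$$

The envelope $\mathcal E=\mathcal E_V(\beta)$ is the smallest reducing subspace of $V$ that contains $\beta$. Equivalently, $\mathcal E=\mathrm{span}(\beta,H\beta,H^2\beta,\dots)$. The *envelope model* assumes that $\dim\mathcal E=u$ for a known $u$ with $1\le u<p$.

Let $(\Gamma,\Gamma_0)$ be orthogonal with $\mathrm{span}(\Gamma)=\mathcal E$. The matrices $\Gamma^TV\Gamma$ and $\Gamma_0^TV\Gamma_0$ are the material and immaterial variation. Fitting within a known envelope removes the second and retains the first (CZ, Proposition 5). With normal predictors, estimating the envelope adds a cost in the immaterial directions only (CZ, Proposition 4). The material variation thus looks like a floor, and we ask whether it is one.

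### 1.2 A three-group Poisson regression

Let $X_1+1$ be binomial with two trials and success probability $1/(1+e^\eta)$, where $\eta\neq0$, and let $X_2=(2X_1^2-1)/\sqrt2$. These are additive and dominance codings of a genotype. Take a Poisson response with $\beta=(\eta,0)^T$ and $\mathrm E(Y)=\mu$. Then $V=(2/\mu)I_2$, and the envelope is the first axis. The efficiency bound for the envelope model, computed in Section 2, is

$$V_{\rm eff}=\mathrm{diag}\Big(\frac{2}{\mu+k^{-1}},\ \frac2\mu\Big),\qquad k=\cosh(\eta)\cosh^2(\eta/2). \tag{1.2}$$

The entire gain is in the material direction. For $\mu=0.1$ and $\eta=0.5$, fitting within the true envelope estimates $\beta_1$ with asymptotic variance 20. An efficient estimator that does not know the envelope attains 2.14.

To first order, the envelope assumption here says that the two outer groups have equal expected total counts. The ratio of their sizes therefore gives a second estimator of $\beta_1$, based on the predictors alone.

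### 1.3 Overview of earlier work

Envelopes originated with Cook, Li and Chiaromonte (2010). Cook, Helland and Su (2013) developed the predictor envelope $\mathcal E_{\Sigma_X}(\beta)$. CZ connected their definition to it through the *linearity condition*, that $\mathrm E(X\mid\Gamma^TX)$ is affine in $\Gamma^TX$. Within CZ's framework, Zhang and Mai (2018) studied dimension selection and Eck (2023) studied averaging over dimensions. Both build on projecting an initial estimator onto an estimated envelope.

Efficiency without normality has been studied for envelopes of $\Sigma_X$. Ding et al. (2021) and Zhou, Cook and Zou (2020) used the generalized method of moments, and Ma et al. (2024) gave a semiparametrically efficient method for the enveloped central space. The matrix being reduced in those settings does not depend on $\beta$. The explicit variance in Corollary 2 of Zhou et al. is again the material variation plus an immaterial cost.

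It is classical that a covariance depending on a parameter carries information about it (Jobson and Fuller 1980), and that moment restrictions can supplement a likelihood (Chamberlain 1987; Imbens and Lancaster 1994). Our preliminary Proposition 1 applies the latter theory. We are not aware of earlier results characterizing when material variation can be reduced under CZ's definition, or by how much.

### 1.4 Organization and notation

Section 2 contains preliminaries. The three main results are Propositions 3, 5 and 6. Section 3 shows that the linearity condition marks the boundary between models with and without the floor. Section 4 gives the sharp replacement for the floor and describes all attainable gains. Section 5 discusses limitations. Proofs are in the Supplement.

We write $P_L$ for the orthogonal projection onto a subspace or column span $L$, and $Q_L=I-P_L$. Matrix inequalities refer to the positive semidefinite order. Let

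$$\theta=(\alpha,\beta^T)^T,\quad Z=(1,X^T)^T,\quad F=\mathrm E(wZZ^T),\quad \ell=b'''(\vartheta)/b''(\vartheta),\quad \mu=\mathrm E(Y).$$

Translating $X$ only redefines the intercept, and we do so when convenient. Results of CZ are numbered as in their manuscript of October 2014.

## 2 The information in an envelope assumption

Choose the columns $\gamma_1,\dots,\gamma_p$ of $(\Gamma,\Gamma_0)$ to be eigenvectors of $H$, with eigenvalues $h_1,\dots,h_p$. Minimality of $\mathcal E$ implies that $h_1,\dots,h_u$ are distinct and that $\eta_i=\gamma_i^T\beta\ne0$ for $i\le u$. Put

$$q(t)=\prod_{i\le u}(t-h_i),\qquad q_i(t)=\frac{q(t)}{t-h_i},\qquad a_j=\sum_{i\le u}\eta_iq_i(h_j)\gamma_i\quad(j>u).$$

The $q_i$ have no common root, so $a_j\ne0$. Let $g\in\mathbb R^{p-u}$ have components $g_j=w(\gamma_j^T\tilde X)(a_j^T\tilde X)$, $j>u$. Then $\mathrm E(g)=0$. Define

$$\Xi=\mathrm E(gg^T),\qquad D=\big(0,\ \Gamma_0^Tq(H)\big)+\mathrm E(\ell gZ^T),\qquad D_\mu=\Gamma_0^Tq(H)+\mathrm E(\ell g\tilde X^T).$$

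Every nontrivial combination of the $g_j$ is $w$ times a nonzero quadratic polynomial. Thus $\Xi>0$ whenever $X$ has a density. When $\Xi>0$, let

$$V_{\rm eff}=\text{the }\beta\text{ block of }(F+D^T\Xi^{-1}D)^{-1}. \tag{2.1}$$

To construct an estimator, put $K=(\beta,H\beta,\dots,H^{u-1}\beta)$ and $r(\beta,H)=Q_KH^u\beta$. Hats will denote evaluation at the maximum likelihood estimator $\hat\theta$ and the empirical predictor distribution. Let $\hat N$ be an orthonormal basis of $\mathrm{span}(\hat K)^\perp$. Holding $\hat N$ fixed, let $\hat D$ be the derivative of $\hat N^Tr$ with respect to $\theta$, including the dependence through $H$. Let $\hat g(x)$ be its derivative with respect to $H$ in the direction $\hat w(x)(x-\hat m)(x-\hat m)^T$, and let $\hat\Xi$ be the sample covariance of $\hat g$. Set

$$\hat\theta_{\rm eff}=\hat\theta-\hat F^{-1}\hat D^T(\hat\Xi+\hat D\hat F^{-1}\hat D^T)^{-1}\hat N^T\hat r. \tag{2.2}$$

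We call a submodel *smooth* if its predictor densities relative to $G$ are continuously differentiable in the supremum norm.

**Proposition 1.** *Assume the envelope model and $\Xi>0$.*

1. *There is a smooth submodel through $(\theta,G)$, indexed by $\theta$, with Fisher information $F+D^T\Xi^{-1}D$.*
2. *The estimator (2.2) is regular along every smooth submodel, and $\sqrt n(\hat\beta_{\rm eff}-\beta)\to N(0,V_{\rm eff})$ in distribution.*

By the convolution theorem, every regular estimator has asymptotic covariance at least $V_{\rm eff}$. By the local asymptotic minimax theorem, no estimator of $v^T\beta$ has normalized local maximum quadratic risk asymptotically below $v^TV_{\rm eff}v$ (van der Vaart 1998, Theorems 8.8 and 8.11).

The last $p$ columns of $F^{-1}$ are $(-m,I_p)^TV$. The Woodbury identity therefore gives

$$V-V_{\rm eff}=VD_\mu^T(\Xi+DF^{-1}D^T)^{-1}D_\mu V. \tag{2.3}$$

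In Section 1.2, weighting by $w/\mu$ gives the three groups probabilities $1/4,1/2,1/4$. Hence $m=0$, $F=\mu\,\mathrm{diag}(1,\tfrac12,\tfrac12)$ and $g=\eta wX_1X_2$. Since $w=\mu\cosh^2(\eta/2)e^{\eta X_1}$, we obtain $D=(0,\eta\mu/\sqrt8,0)$ and $\Xi=\eta^2\mu^2k/4$. This proves (1.2).

The next proposition explains why the usual envelope estimators cannot realize such a gain.

**Proposition 2.** *Let $\hat{\mathcal E}$ satisfy $P_{\hat{\mathcal E}}-P_{\mathcal E}=O_p(n^{-1/2})$. Let $\tilde\beta$ be either $P_{\hat{\mathcal E}}\hat\beta$ or the maximum likelihood estimator subject to $\beta\in\hat{\mathcal E}$. Then $\Gamma^T(\tilde\beta-\hat\beta)=o_p(n^{-1/2})$, so $\Gamma^T\tilde\beta$ has asymptotic covariance $\Gamma^TV\Gamma$.*

This applies to each of CZ's procedures whenever its estimated subspace is $\sqrt n$-consistent. Better estimation of the subspace cannot lower the floor.

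## 3 When material variation can be reduced

Fix $G$. The matrix $D_\mu$ is the derivative of the $p-u$ envelope equations with respect to $\beta$, with the mean response held fixed.

**Definition 1.** *A point $\theta$ with envelope dimension $u$ is nondegenerate if $\Xi>0$ and $D_\mu$ has rank $p-u$. The set of such points is denoted by $\mathcal M$.*

At a nondegenerate point the envelope assumption removes exactly $p-u$ parameters, in agreement with the usual count.

**Proposition 3.** *Assume that the family (1.1) is not normal and that $\mathcal M$ is nonempty. Then $\mathcal M$ is a real-analytic manifold of dimension $u+1$. On each connected component, exactly one of the following holds.*

*(a) The envelope is constant, the linearity condition holds, and $\Gamma^TV_{\rm eff}\Gamma=\Gamma^TV\Gamma$ at every point.*

*(b) The linearity condition fails at every point. Outside a relatively closed set of $(u+1)$-dimensional measure zero, there is a $v\in\mathcal E$ with*
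$$v^TV_{\rm eff}v<v^TVv.$$

In case (b), at almost every point, some material contrast is estimated more precisely by (2.2) than by fitting within the true envelope. All the estimators in Proposition 2 are then inefficient. In case (a) the proof shows that $\mathcal E$ reduces $\Sigma_X$. Consequently, whenever CZ's definition produces a subspace that does not reduce $\Sigma_X$, the component is of type (b).

The reason is geometric. At fixed $\mu$, the permitted values of $\beta$ form a $u$-dimensional surface. The floor holds at a point exactly when the tangent space there equals the envelope. We show that a surface everywhere tangent to its envelopes must be flat, and that this forces the linearity condition.

Both nondegeneracy and case (b) are typical, in the following sense.

**Proposition 4.** *Assume that the family (1.1) is not normal and that $G$ has a density. Let $dG_t\propto e^{t(x)}dG$, where $t$ ranges over polynomials of degree at most $u(p-u)+2$ with no constant term. For Lebesgue-almost every $t$, the following hold under $G_t$.*

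1. *For almost every $\mu$, all points with mean response $\mu$ and envelope dimension $u$ are nondegenerate.*
2. *The set $\mathcal M$ is nonempty, and all its components are of type (b).*

## 4 How far variation can be reduced

### 4.1 A sharp bound on material variation

Now write $X_1=\Gamma^TX$ and $Z_1=(1,X_1^T)^T$, where $\Gamma$ is any orthonormal basis of $\mathcal E$. Define

$$B=\text{the lower right }u\times u\text{ block of }\{\mathrm E(wZ_1Z_1^T)+\mathrm{cov}(\ell Z_1)\}^{-1}. \tag{4.1}$$

Omitting the covariance term gives $\Gamma^TV\Gamma$. Both matrices depend only on the regression of $Y$ on the material predictors $X_1$.

**Proposition 5.**

1. *In the envelope model with $\Xi>0$, we have $\Gamma^TV_{\rm eff}\Gamma\ge B$.*
2. *Let $X_1\in\mathbb R^u$ have compact convex support and a density bounded away from zero there. Fix $\alpha$ and $\eta$ such that the regression with $\vartheta=\alpha+\eta^TX_1$ has envelope $\mathbb R^u$. Let $C$ be a matrix with $u$ rows and at most $p-u$ columns. There is a sequence of bounded random vectors $X_0\in\mathbb R^{p-u}$ such that $X=(X_1^T,X_0^T)^T$ has a density, the regression with $\beta=(\eta^T,0)^T$ has envelope basis $\Gamma=(I_u,0)^T$, and*
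$$C^T\Gamma^TV_{\rm eff}\Gamma C\longrightarrow C^TBC.$$

The bound is therefore sharp for every material regression covered by part 2. One immaterial predictor suffices for any single contrast. When $p\ge2u$, the whole matrix $B$ is approached.

Knowing the envelope would not allow a further improvement. To see this, vary $\beta$ within $\mathcal E$ near a true value $\theta_0$, and take $dG_\theta\propto(w_{\theta_0}/w_\theta)\,dG$. Then $H$ changes only by a scalar, so the envelope stays fixed. The Fisher information of this family is the matrix inverted in (4.1).

For Poisson regression $\ell=1$, and the bound becomes
$$B=\{\Gamma^T(V^{-1}+\Sigma_X)\Gamma\}^{-1}.$$
For any family, it can be summarized by the skewness of the response.

**Corollary 1.** *Let $\rho$ be the maximum of $|b'''(\vartheta)|/b''(\vartheta)^{3/2}$ over the support of $X$. In the envelope model with $\Xi>0$,*
$$v^TV_{\rm eff}v\ \ge\ \frac{v^TVv}{1+\rho^2}\qquad\text{for all }v\in\mathcal E.$$
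*In the setting of Proposition 5(2), fix $\alpha$, the distribution of $X_1$ and a nonzero $v\in\mathcal E$. As $\eta\to0$ through the values allowed there, the supremum of $v^TVv/v^TV_{\rm eff}v$ over $X_0$ converges to $1+b'''(\alpha)^2/b''(\alpha)^3$.*

The limiting factor is $1+1/\mu$ for Poisson regression and $\{\mu(1-\mu)\}^{-1}-3$ for logistic regression. For a binary outcome with prevalence 5%, it is about 18. For a normal response it is 1, which recovers the floor in the linear model.

### 4.2 The set of attainable gains

Equation (2.3) shows that $V-V_{\rm eff}$ is positive semidefinite and has rank at most $p-u$. If the overall scale of $V$ is left free, there is no other restriction on the limiting gains.

**Proposition 6.** *Consider logistic or Poisson regression. Fix $\beta$ and matrices $\Sigma_*>0$, $V_*>0$ and $W_*\ge0$, with $\dim\mathcal E_{V_*}(\beta)=u$. The following are equivalent.*

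1. *$W_*\le V_*$ and $\mathrm{rank}(V_*-W_*)\le p-u$.*
2. *There are intercepts $\alpha_k$, scalars $c_k>0$, and predictor distributions $G_k$ with densities, bounded supports and covariance $\Sigma_*$, such that*
$$c_kV=V_*\ \text{ for every }k,\qquad c_kV_{\rm eff}\longrightarrow W_*.$$

The designs constructed for this proposition have $\mathrm E(Y)\to0$.

**Corollary 2.** *In the setting of Proposition 6, consider all intercepts and designs with $\Sigma_X=\Sigma_*$, $V\propto V_*$ and $\Xi>0$. The infimum of $\mathrm{tr}(V_{\rm eff})/\mathrm{tr}(V)$ is the sum of the $u$ smallest eigenvalues of $V_*$, divided by $\mathrm{tr}(V_*)$.*

Fitting within the true envelope retains the $u$ material eigenvalues. If those are the largest, its total asymptotic risk can exceed the efficient risk by an arbitrarily large factor.

CZ showed that isotropic normal predictors give no gain. Taking $\Sigma_*=I_p$ shows that, without normality, arbitrarily large gains need no collinearity. In the other direction, taking $W_*=V_*$ shows that strong collinearity and large immaterial variation can coexist with an arbitrarily small gain.

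## 5 Discussion

When the matrix defining an envelope depends on the parameter, the assumption can restrict where the parameter lies within the envelope. Projection and refitting discard this information. Proposition 3 identifies when it is present, and Propositions 5 and 6 give its extent.

The results are first-order asymptotic statements for fixed $p$, known $u$ and bounded predictors. Proposition 3 does not cover degenerate points. The extremal designs establish sharpness, and we do not claim that their gains are typical. The extra information also depends on the envelope assumption being correct. In Section 1.2, changing the group frequencies while keeping the same conditional regression can violate the assumption and bias the efficient estimator. A material gain therefore calls for a substantive reason to believe that the assumption holds in the sampled population.

# Supplement: Proofs and Technical Details

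## A Proofs for Section 2

### A.1 Local equations

**Lemma 1.** *Fix a pair $(\beta,H)$ with envelope dimension $u$, and let $c=\Gamma_0^Tr$ with $\Gamma_0$ held fixed. Near this pair, $c$ is analytic, and the envelope dimension equals $u$ exactly when $c=0$. At the fixed pair,*
$$dc_j=q(h_j)\gamma_j^Td\beta+\gamma_j^T(dH)a_j,\qquad j>u. \tag{A.1}$$

*Proof.* Nearby, $K$ has rank $u$, so the dimension is $u$ exactly when $r=0$. Also $\Gamma_0^T$ is injective on $\mathrm{span}(K)^\perp$, which contains $r$. This proves the first assertion.

Hold the polynomial $q$ fixed. Then $r=q(H)\beta+Ke$, where $e$ is smooth and vanishes at the fixed pair. Since $\Gamma_0^TK=0$ there, $dc=\Gamma_0^T\,d\{q(H)\beta\}$. Differentiating powers of $H$ shows that $\gamma_j^T\{dq(H)\}\gamma_i$ is $\gamma_j^T(dH)\gamma_i$ times the divided difference of $q$ at $h_j,h_i$. For $i\le u$ this divided difference is $q_i(h_j)$, also when $h_j=h_i$. Multiplying by $\eta_i$ and summing gives (A.1). □

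Because $a_j\neq0$, the differential (A.1) is onto. The pairs with envelope dimension $u$ thus form an analytic manifold $\mathcal S$ of codimension $p-u$. Changing the local equations multiplies their differential by an invertible matrix, which does not affect (2.1) or Definition 1.

Perturb $\theta$ by $d\theta$ and $G$ with score $s$. Since $\mathrm E(w\tilde X)=0$, the change in $m$ does not contribute, and $dH=\mathrm E\{w\tilde X\tilde X^T(s+\ell Z^Td\theta)\}$. Hence

$$dc=D\,d\theta+\mathrm E(gs). \tag{A.2}$$

### A.2 Proposition 1

For small $t\in\mathbb R^{p-u}$, let $dG_t=(1+t^Tg)\,dG$. By (A.2), $\partial c/\partial t=\Xi$. The implicit function theorem solves $c=0$ by a smooth $t(\theta)$ with derivative $-\Xi^{-1}D$. The resulting submodel has score
$$S=Z\{Y-b'(\vartheta)\}-D^T\Xi^{-1}g.$$
Its two terms are uncorrelated, so its information is $F_*=F+D^T\Xi^{-1}D$.

The estimator (2.2) does not depend on the choice of $\hat N$, so we may assume $\hat N\to\Gamma_0$ in probability. Then $\hat D$, $\hat F$ and $\hat\Xi$ are consistent. The delta method gives
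$$\hat N^T\hat r=D(\hat\theta-\theta)+n^{-1}\textstyle\sum_i g(X_i)+o_p(n^{-1/2}).$$
The influence function of $\hat\theta$ is $F^{-1}Z\{Y-b'(\vartheta)\}$. Substitution in (2.2) and the Woodbury identity show that $\hat\theta_{\rm eff}$ has influence function $F_*^{-1}S$, whose covariance is $F_*^{-1}$.

Consider a smooth path in the model with parameter derivative $e$ and predictor score $s$. By (A.2), $\mathrm E(gs)=-De$. The covariance of $F_*^{-1}S$ with the score of this path is therefore
$$F_*^{-1}\{Fe-D^T\Xi^{-1}\mathrm E(gs)\}=e.$$
Le Cam's third lemma gives regularity. □

### A.3 Proposition 2

For the projection estimator,
$$\Gamma^T(\hat\beta-\tilde\beta)=(Q_{\hat{\mathcal E}}\Gamma)^TQ_{\hat{\mathcal E}}\hat\beta=O_p(n^{-1}).$$

For the refitted estimator $\tilde\theta$, the point $(\alpha,P_{\hat{\mathcal E}}\beta)$ is feasible and has log-likelihood within $O_p(1)$ of the unrestricted maximum. The log-likelihood is concave, and its Hessian divided by $-n$ converges locally uniformly to the positive definite information. Thus $\tilde\theta-\hat\theta=O_p(n^{-1/2})$. Expanding the constrained score equations about $\hat\theta$ and eliminating the intercept gives $\Gamma^TH(\tilde\beta-\hat\beta)=o_p(n^{-1/2})$. The conclusion follows from $\Gamma^TH=(\Gamma^TH\Gamma)\Gamma^T$. □

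## B Proofs for Section 3

### B.1 A rigidity lemma

The subspace $\Delta$ in the following proof is the relative nullity space of Chern and Kuiper (1952). We derive the properties that we need directly.

**Lemma 2.** *Let $\xi:\mathbb R^p\to\mathbb R^p$ be real-analytic, with $\xi(0)=0$ and Jacobian $H(x)$. Let $\mathcal N$ be a connected smooth submanifold of dimension $u$ whose tangent space at every point $x$ is*
$$T_x=\mathrm{span}\{x,H(x)x,H(x)^2x,\dots\}.$$
*Then $\mathcal N$ is an open subset of a linear subspace $L$, and $\xi(L)\subseteq L$.*

*Proof.* The vector field $x\mapsto x$ is tangent to $\mathcal N$, so dilations close to the identity preserve $\mathcal N$ locally. Hence $tx\in\mathcal N$ and $T_{tx}=T_x$ for $t$ near 1. If $z\perp T_x$, then for these $t$,
$$\frac d{dt}z^T\xi(tx)=z^TH(tx)x=0.$$
By analyticity, $z^T\xi(tx)$ is constant on $\mathbb R$, and its value at $t=0$ is zero. Thus $\xi(x)\in T_x$.

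After an orthogonal change of coordinates, write $\mathcal N$ locally as a graph $x=(y,f(y))$ with $y\in\mathbb R^u$. Tangent vectors have the form $(e,f'e)$. Since $x$ and $\xi(x)$ are tangent, there is a smooth $\zeta$ such that
$$f(y)=f'(y)y,\qquad \xi(y,f(y))=(\zeta(y),f'(y)\zeta(y)).$$
Differentiating in an arbitrary direction $e$ gives
$$f''(e,y)=0,\qquad H\,(e,f'e)=\big(\zeta'e,\ f'\zeta'e+f''(e,\zeta)\big).$$
The matrix $H$ preserves $T_x$. Therefore $f''(e,\zeta)=0$ for all $e$, and $H$ acts on $T_x$ as $\zeta'$ in these coordinates.

For a fixed $v$, differentiate $f''(v,\zeta)=0$ in direction $e$:
$$f'''(v,\zeta,e)+f''(v,\zeta'e)=0.$$
The first term is symmetric in $v$ and $e$, so $f''(v,\zeta'e)=f''(e,\zeta'v)$. It follows that
$$\Delta=\{v:f''(v,e)=0\text{ for all }e\}$$
is invariant under $\zeta'$. It also contains $y$. By hypothesis, $y,\zeta'y,(\zeta')^2y,\dots$ span $\mathbb R^u$. Hence $\Delta=\mathbb R^u$ and $f''=0$.

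The tangent space is thus a constant subspace $L$, and $x\in T_x$ gives $\mathcal N\subseteq L$. The analytic map $Q_L\xi$ vanishes on an open subset of $L$, and therefore on all of $L$. □

### B.2 Proposition 3

Center $X$ so that $\mathrm E(X)=0$. Since $b$ is analytic, $b''>0$ and $X$ is bounded, $\theta\mapsto(\mu,\beta)$ is an analytic diffeomorphism onto $b'(\mathbb R)\times\mathbb R^p$. At fixed $\mu$ we have $\partial\alpha/\partial\beta=-m$. Equation (A.2) then gives $\partial c/\partial\beta=D_\mu$.

Nondegeneracy is an open condition within the model. The implicit function theorem shows that $\mathcal M$ is an analytic manifold of dimension $u+1$, that $\mu$ is a submersion on it, and that each slice of constant $\mu$ has tangent space $\ker D_\mu$.

By (2.3) and $V\mathcal E=\mathcal E$, on $\mathcal M$ we have
$$\Gamma^TV_{\rm eff}\Gamma=\Gamma^TV\Gamma\iff D_\mu\Gamma=0\iff\ker D_\mu=\mathcal E. \tag{B.1}$$
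Locally, (B.1) is the vanishing of the analytic map $(\partial c/\partial\beta)K$. On a connected component $\mathcal C$, it therefore holds either everywhere or only on a relatively closed null set. Two implications remain to be proved.

*Linearity at one point of $\mathcal C$ implies (a).* Let $L=\mathrm{span}(\Gamma)$ be the envelope at that point, and write $\mathrm E(\Gamma_0^TX\mid\Gamma^TX)=A\Gamma^TX$. Since $w$ is a function of $\Gamma^TX$,
$$0=\Gamma_0^TH\Gamma=A\Gamma^TH\Gamma.$$
Hence $A=0$, that is,
$$\mathrm E(Q_LX\mid P_LX)=0. \tag{B.2}$$

For every $\alpha$ and every $\beta\in L$, (B.2) gives $Q_Lm=0$ and $Q_LHP_L=0$, so the envelope is contained in $L$. Near the given point its dimension is at least $u$. Thus an open piece of $\mathbb R\times L$ lies in $\mathcal C$, and it is open in $\mathcal C$ because the dimensions agree. By analyticity, $Q_L\beta=0$ throughout $\mathcal C$, so $\mathcal E=L$ there.

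Each $g_j$ is now $\gamma_j^TX$ times a function of $P_LX$. By (B.2), $D_\mu\Gamma=\mathrm E(\ell g\tilde X^T\Gamma)=0$. This proves (a).

*If (B.1) holds throughout $\mathcal C$, linearity holds at some point.* Marcinkiewicz (1939) proved that a polynomial cumulant generating function has degree at most two. Since the family is not normal, $b$ is not a polynomial, and each of its derivatives has only countably many zeros. The set $\mu(\mathcal C)$ is open. We can therefore fix $\mu\in\mu(\mathcal C)$ such that $\alpha_0=(b')^{-1}(\mu)$ satisfies $b^{(k)}(\alpha_0)\ne0$ for all $k\ge2$.

Define
$$\xi(\beta)=\mathrm E\big[X\,b'\{\alpha(\mu,\beta)+\beta^TX\}\big].$$
This map is analytic on $\mathbb R^p$, vanishes at zero, and has Jacobian $\mathrm E(wX\tilde X^T)=H$. By (B.1), Lemma 2 applies to a connected piece of the slice of $\mathcal C$ at $\mu$. The envelope on that piece is a fixed subspace $L$, and $\xi(L)\subseteq L$.

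Take $v\in L$ and $z\perp L$, and write $\alpha_t=\alpha(\mu,tv)$. For all $t$,
$$\mathrm E\{(z^TX)\,b'(\alpha_t+tv^TX)\}=0. \tag{B.3}$$
We show by induction that $\mathrm E\{(z^TX)(v^TX)^k\}=0$ for every $k$. Centering gives the case $k=0$. Suppose the claim holds below $k$. Expanding $b'$ about $\alpha_t$ in (B.3) gives
$$0=\frac{t^k}{k!}\,b^{(k+1)}(\alpha_t)\,\mathrm E\{(z^TX)(v^TX)^k\}+O(|t|^{k+1}).$$
Dividing by $t^k$ and letting $t\to0$ completes the induction.

Since $X$ is bounded, $\mathrm E\{(z^TX)e^{iv^TX}\}=0$ for every $v\in L$. Uniqueness of Fourier transforms yields (B.2), which implies the linearity condition. □

### B.3 Proposition 4

Let $d=u(p-u)+2$. Every $G_t$ has a density, so $\Xi>0$ throughout.

*Nondegeneracy.* By (A.2), the derivative of $c$ with respect to $t$, at fixed $\theta$ and in the direction of a polynomial $s$, is $\mathrm{cov}(g,s)$. For $z\neq0$, write $z^Tg=wf$ with $f$ a nonzero quadratic. Then $\mathrm{cov}(z^Tg,f)=\mathrm E(wf^2)>0$, so this derivative is onto.

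We need the same conclusion with $\mu$ fixed and $\beta$ free. At fixed $\mu$ and $\beta$, the intercept changes by $-\mathrm{cov}\{b'(\vartheta),s\}/\mathrm E(w)$. If the derivative of $z^Tc$ with respect to $(t,\mu,\beta)$ were zero, so would be its derivative with respect to $(t,\theta)$, because these coordinates are related by a diffeomorphism. We have just excluded that. Hence $(t,\mu,\beta)\mapsto(\beta,H)$ is transversal to $\mathcal S$.

The transversality theorem states that almost every member of a jointly transversal smooth family is transversal (Guillemin and Pollack 1974, Chapter 2). Applying it with parameter $(t,\mu)$ shows that, for almost every $(t,\mu)$, $D_\mu$ has full rank at all solutions. Fubini's theorem gives part 1.

*Failure of linearity.* Cover the Grassmannian of $u$-dimensional subspaces by finitely many charts carrying smooth unit vectors $v(L)\in L$ and $z(L)\perp L$. Put $\bar X=X-\mathrm E_tX$. If linearity holds at an envelope $L$, then (B.2) gives
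$$\mathrm E_t\{(z^T\bar X)(v^T\bar X)^k\}=0,\qquad k=1,\dots,d-1.$$
The derivative of the $k$th equation in direction $s$ is $\mathrm{cov}(f_k,s)$, where $f_k$ is $(z^T\bar X)(v^T\bar X)^k$ plus an affine function. The $f_k$ have distinct degrees $2,\dots,d$, so these derivatives are linearly independent. The solutions $(t,L)$ form a manifold of codimension $d-1$. This exceeds the dimension $u(p-u)$ of the Grassmannian, so their projection to $t$ has measure zero. For all other $t$, Proposition 3 gives case (b).

*Nonemptiness.* The map $t\mapsto\Sigma_X$ is a submersion, since its derivatives are covariances with linearly independent quadratics. Thus $\Sigma_X$ has distinct eigenvalues for almost every $t$. Fix $\mu$, and let $x_0$ be a sum of $u$ orthonormal eigenvectors of $\Sigma_X$. At $\beta=0$, $H$ is proportional to $\Sigma_X$.

Take $c$ at the pair $(x_0,H(\mu,0))$. The map $c\{x,H(\mu,\tau x)\}$ vanishes at $(x,\tau)=(x_0,0)$. Its $x$-derivative there is $\Gamma_0^Tq(H)$, which has full rank. For small $\tau>0$ it therefore has a zero $x_\tau$ with full-rank derivative. Since $c(\tau x,H)=\tau c(x,H)$, the point with $\beta=\tau x_\tau$ is nondegenerate. □

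## C Proofs for Section 4

### C.1 Proposition 5

Put $F_1=\mathrm E(wZ_1Z_1^T)$ and $\Lambda=\mathrm{cov}(\ell Z_1)$.

*Lower bound.* Use coordinates $(\alpha,\Gamma^T\beta,\Gamma_0^T\beta)$. Since $q(H)\Gamma=0$, the first $u+1$ columns of $D$ are $D_1=\mathrm{cov}(g,\ell Z_1)$. The covariance inequality gives $D_1^T\Xi^{-1}D_1\le\Lambda$. The corresponding block of $F+D^T\Xi^{-1}D$ is therefore at most $F_1+\Lambda$. A principal block of the inverse of a positive definite matrix dominates the inverse of that block. This proves part 1.

*A dense class of functions.* In the setting of part 2, let $m_1$ and $H_1$ be the versions of $m$ and $H$ for $X_1$. Let $\gamma_1$ be a unit eigenvector of $H_1$ with eigenvalue $h_1$, and set $s=\gamma_1^T(X_1-m_1)$. We claim that
$$\mathcal F=\{ws\psi:\ \psi=\psi(X_1)\text{ is bounded},\ \mathrm E(w\psi Z_1)=0\}$$
is dense among the square-integrable functions of $X_1$ with mean zero.

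Its elements have mean zero because $s$ is affine. Suppose that $\varphi\in L^2$ is orthogonal to $\mathcal F$. The functional $\psi\mapsto\mathrm E(ws\varphi\psi)$ vanishes on the common kernel of the $u+1$ functionals $\mathrm E(w\psi Z_1)$, so it is a linear combination of them. Thus $s\varphi$ equals an affine function almost surely.

The hyperplane $s=0$ passes through $m_1$, an interior point of the support. If the affine function were nonzero at an interior point of the support on this hyperplane, the lower bound on the density would give $\mathrm E(\varphi^2)=\infty$. It is therefore a multiple of $s$, and $\varphi$ is constant. This proves the claim.

*The immaterial predictors.* Choose a bounded $\psi$ with values in $\mathbb R^{p-u}$ such that the components of $ws\psi$ are linearly independent elements of $\mathcal F$. Let $U$ be independent of $X_1$ and uniform on a cube, with mean zero and identity covariance. For $\delta>0$, define
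$$\sigma=\delta+\delta^{-1}1(|s|\le\delta),\qquad S=h_1^{1/2}\{\mathrm E(w\psi\psi^T)+\mathrm E(w\sigma^2)I\}^{-1/2},$$
$$X_0=S(\psi+\sigma U).$$
Then $X$ is bounded and has a density. Moreover, $\mathrm E(wX_0Z_1^T)=0$ and $\mathrm E(wX_0X_0^T)=h_1I$. Consequently
$$F=\mathrm{diag}(F_1,h_1I),\qquad H=\mathrm{diag}(H_1,h_1I),$$
and the envelope is as required.

Since $h_j=h_1$ for $j>u$, we have $q(H)=0$ and $a_j^T\tilde X=\eta_1q_1(h_1)s$. Invertible linear transformations of $g$ leave $D^T\Xi^{-1}D$ unchanged, so we may take
$$g=ws(\psi+\sigma U),\qquad D=\mathrm E(\ell gZ^T).$$

Let $\|\cdot\|_2$ denote the $L^2$ norm. The lower bound on the density makes $\Pr(|s|\le\delta)$ at least a constant times $\delta$ for small $\delta$. As $\delta\to0$,
$$\|\sigma\|_2^2\ge\delta^{-2}\Pr(|s|\le\delta)\to\infty,\qquad \|s\sigma\|_2\le\delta\|s\|_2+\Pr(|s|\le\delta)^{1/2}\to0.$$
Thus $g\to ws\psi$ in $L^2$ and $\|S\|=O(\|\sigma\|_2^{-1})$. The last $p-u$ columns of $D$ are
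$$\{\mathrm E(\ell ws\psi\psi^T)+\mathrm E(\ell ws\sigma^2)I\}S=O\big(\|\sigma\|_2^{-1}+\|s\sigma\|_2\big)\to0.$$
It follows that $D^T\Xi^{-1}D\to\mathrm{diag}(J_\psi,0)$. Here $J_\psi=\mathrm{cov}\{\Pi_\psi(\ell Z_1)\}$, and $\Pi_\psi$ is the $L^2$ projection onto the span of the components of $ws\psi$.

*The choice of $\psi$.* Let $\bar C=(0,C^T)^T$, $R=(F_1+\Lambda)^{-1}\bar C$ and $f=R^T\{\ell Z_1-\mathrm E(\ell Z_1)\}$. The vector $f$ has at most $p-u$ components, and $\mathcal F$ is dense and infinite-dimensional. We can therefore choose a sequence of $\psi$ with $\Pi_\psi f\to f$ in $L^2$. Along it,
$$J_\psi R=\mathrm E\{\ell Z_1(\Pi_\psi f)^T\}\to\Lambda R,$$
so $(F_1+J_\psi)R\to\bar C$. Since $(F_1+J_\psi)^{-1}\le F_1^{-1}$,
$$\bar C^T(F_1+J_\psi)^{-1}\bar C\to\bar C^TR=C^TBC.$$
Choosing $\delta$ sufficiently small for each $\psi$ proves part 2. □

### C.2 Corollary 1

We have $\ell^2\le\rho^2w$, so $\Lambda\le\rho^2F_1$ and $B\ge\Gamma^TV\Gamma/(1+\rho^2)$. This gives the inequality.

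By Proposition 5, the supremum for $v=\Gamma a$ equals $a^TH_1^{-1}a/a^TBa$. As $\eta\to0$, $w$ and $\ell$ converge uniformly to the constants $w_0=b''(\alpha)$ and $\ell_0=b'''(\alpha)/b''(\alpha)$. Hence
$$H_1\to w_0\,\mathrm{cov}(X_1),\qquad B^{-1}\to(w_0+\ell_0^2)\,\mathrm{cov}(X_1).$$
The ratio tends to $1+\ell_0^2/w_0$. □

### C.3 Proposition 6

Statement 2 implies statement 1 by (2.3), because the conditions in statement 1 are preserved under limits. For the converse we may assume $W_*>0$. The general case follows by applying the result to $(1-\delta)W_*+\delta V_*$ and taking a diagonal sequence.

Put $H_*=V_*^{-1}$, and define $\gamma_j,q,a_j$ from $(\beta,H_*)$. The matrix $J_*=W_*^{-1}-H_*$ is positive semidefinite and has rank at most $p-u$.

*Step 1: third moments.* For a symmetric trilinear form $\kappa$, let $T(\kappa)$ be the $(p-u)\times p$ matrix with rows $\kappa(\gamma_j,a_j,\cdot)$, $j>u$. We claim that every matrix $A$ of this size with $A\Gamma_0$ symmetric equals $T(\kappa)$ for some $\kappa$.

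Let $v=\sum_{i\le u}\gamma_i/\{\eta_iq_i(h_i)\}$. Lagrange interpolation gives
$$v^Ta_j=\sum_{i\le u}q_i(h_j)/q_i(h_i)=1.$$
For $j,k>u$ and $x\in\mathcal E$, set $\kappa(\gamma_j,\gamma_k,x)=(A\Gamma_0)_{jk}\,v^Tx$. On $\mathcal E\times\mathcal E$, let $\kappa(\gamma_j,\cdot,\cdot)$ be a symmetric form whose contraction with $a_j$ is row $j$ of $A$ restricted to $\mathcal E$. Such a form exists because $a_j\neq0$. Extend by symmetry and set the remaining components to zero. This proves the claim.

In particular, choose $\kappa_0$ with $T(\kappa_0)=-\Gamma_0^Tq(H_*)$. There is a distribution $\nu$ with a density, bounded support, mean zero, covariance $H_*$ and third moments $\kappa_0$. To construct it, use polarization to write $\kappa_0=\sum_ix_i^{\otimes3}$ as a finite sum. Take independent two-point variables $\zeta_i$ with mean zero, third moment one and sufficiently small variance. Add to $\sum_i\zeta_ix_i$ an independent vector, uniform on a centered ellipsoid, that supplies the remaining covariance.

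*Step 2: a base design.* Let $G_1$ be uniform on a centered ellipsoid, with covariance $\Sigma_*$. For large $\tau$, put $m=\tau\beta/\|\beta\|^2$ and $M=e^{\tau/2}$. Define a measure $G^\circ$ by
$$\int f\,dG^\circ=\int f(1+\varphi_1)\,dG_1+M^{-1}\int f(x+m)e^{-\beta^Tx}\{1+\varphi_2(x)\}\,d\nu(x),$$
where $\varphi_1$ and $\varphi_2$ are polynomials of degrees at most two and three. We require, for polynomials $f$,
$$\int f\,dG^\circ=\int f\,dG_1\qquad(\deg f\le2),$$
$$M^{-1}\int f(x-m)e^{\beta^Tx}\,dG^\circ(x)=\int f\,d\nu\qquad(\deg f\le3). \tag{C.1}$$

These requirements form a square linear system for the coefficients of $\varphi_1$ and $\varphi_2$. Since $e^{\beta^Tm}=M^2$, its diagonal blocks are the positive definite Gram matrices of the monomials under $G_1$ and $\nu$. Its off-diagonal blocks and right-hand side are $O(\tau^3e^{-\tau/2})$. For large $\tau$ it has a solution with $|\varphi_1|,|\varphi_2|<1/2$ on the respective supports. Fix such a $\tau$. Then $G^\circ$ is a probability distribution with a density, bounded support and covariance $\Sigma_*$.

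*Step 3: the target derivative.* Let $\Xi^\circ>0$ be the second moment matrix under $G^\circ$ of the functions
$$M^{-1}e^{\beta^Tx}\{\gamma_j^T(x-m)\}\{a_j^T(x-m)\},\qquad j>u.$$
Write $J_*=R^TR$ with $R$ of size $(p-u)\times p$. By polar decomposition, there is an orthogonal $O$ such that $OR\Gamma_0(\Xi^\circ)^{-1/2}$ is symmetric. Then $A=(\Xi^\circ)^{1/2}OR$ has $A\Gamma_0$ symmetric and
$$A^T(\Xi^\circ)^{-1}A=J_*.$$
By Step 1, choose $\kappa_1$ with $T(\kappa_1)=A$.

*Step 4: perturbation.* Choose $\alpha$ so that $Me^\alpha=\epsilon^2$. For both families, uniformly on the support of $G^\circ$,
$$\epsilon^{-2}w=M^{-1}e^{\beta^Tx}+O(\epsilon^2),\qquad \ell=1+O(\epsilon^2).$$
Consider the monomials of degree at most two, together with $M^{-1}e^{\beta^Tx}$ times the monomials in $x-m$ of degree at most three. These functions are linearly independent in $L^2(G^\circ)$, because $\beta\ne0$ and $G^\circ$ has a density. We seek $\varphi$ in their span such that $dG_\epsilon=(1+\varphi)\,dG^\circ$ satisfies
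$$\int f\,dG_\epsilon=\int f\,dG^\circ,\qquad \epsilon^{-2}\int wf(x-m)\,dG_\epsilon=\int f\,d\nu\qquad(\deg f\le2),$$
$$\epsilon^{-2}\int w\ell\,(x-m)^{\otimes3}\,dG_\epsilon=\kappa_0+\epsilon\kappa_1.$$
The matrix of this square linear system converges to the Gram matrix of those functions. By (C.1), its right-hand side is $O(\epsilon)$. Hence $\varphi=O(\epsilon)$ uniformly on the support. For small $\epsilon$, $G_\epsilon$ is a probability distribution with a density, bounded support and covariance $\Sigma_*$.

Under $G_\epsilon$, the weighted mean is $m$ and $H=\epsilon^2H_*$. Thus $\epsilon^2V=V_*$, and the envelope has dimension $u$. Translate $X$ so that its weighted mean is zero. Then $F=\epsilon^2\mathrm{diag}(1,H_*)$.

Divide $g$ and $D$ by the common factor $\epsilon^{2u}$, which leaves $D^T\Xi^{-1}D$ unchanged. In terms of the quantities defined from $H_*$, we then have $g_j=\epsilon^{-2}w(\gamma_j^T\tilde X)(a_j^T\tilde X)$ and $\Xi\to\Xi^\circ$. Since $\mathrm E(g)=0$,
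$$D=\Big(\mathrm E\{(\ell-1)g\},\ \ \Gamma_0^Tq(H_*)+T(\kappa_0+\epsilon\kappa_1)\Big)=\big(O(\epsilon^2),\ \epsilon A\big).$$
Therefore
$$\epsilon^{-2}(F+D^T\Xi^{-1}D)\to\mathrm{diag}(1,H_*+J_*),$$
and $\epsilon^2V_{\rm eff}\to W_*$. □

### C.4 Corollary 2

By (2.3), the kernel of $V-V_{\rm eff}$ contains orthonormal vectors $v_1,\dots,v_u$. Hence
$$\mathrm{tr}(V_{\rm eff})\ge\sum_{i\le u}v_i^TV_{\rm eff}v_i=\sum_{i\le u}v_i^TVv_i,$$
which is at least the sum of the $u$ smallest eigenvalues of $V$. For sharpness, obtain $W_*$ from a spectral decomposition of $V_*$ by replacing its $p-u$ largest eigenvalues with zero, and apply Proposition 6. □
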